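# Randomized Constraint Tightening in Model Predictive Control: Polynomially Many Critical Regions in Fixed Dimension, and Applications to the Computation Governor and ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suboptimal Model Predictive Control (MPC) tightens constraints to absorb optimizer errors. We show that drawing the tightening at random also removes the exponential worst case of the explicit solution, away from the feasibility boundary. Consider a strictly convex parametric quadratic program with $m$ normalized constraints and $p$ parameters, and tighten each bound by an independent uniform amount in $[\Sigma,2\Sigma]$. Restrict attention to parameters that admit a feasible point of norm at most $r$ with margin $\delta$, where $\Sigma\le\delta\le r$. For fixed $p\ge2$ the expected number of critical regions is then $O\big((mr/\Sigma)^p(r/\delta)^{(p-1)/2}\big)$, and for $p=1$ there is an extra logarithmic factor. No matrix is perturbed, and no linear independence or angle condition is assumed. For general programs, the powers of $\Sigma$ and $\delta$ are optimal up to logarithms, however the tightening is chosen. For fixed state and reference dimension, the exact tightened MPC law on this parameter set can be computed in expected time polynomial in the problem size and $r/\Sigma$. By contrast, a three-state plant has at least $2^N$ regions at horizon $N$ under uniform tightening. We also obtain a polynomial bound on the linear rate of the Alternating Direction Method of Multipliers (ADMM), valid with high probability at each fixed parameter of the set. A computation governor keeps the nominal closed loop in that set.

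**Keywords:** Model Predictive Control, Constraint Tightening, Multiparametric Programming, Smoothed Analysis, ADMM, Reference Governor

## 1 Introduction

The optimizer of linear-quadratic MPC is a piecewise affine function of the state and the reference [2]. Its pieces, called critical regions, determine the size of an explicit controller and the cost of reading off its sensitivity constants. Their number can be exponential in the number of constraints, even for quadratic programs (QPs) with one parameter [3, 4].

Van Leeuwen and Kolmanovsky [1], building on Yang et al. [5], combine early termination of ADMM with constraint tightening and a Computation Governor (CG) that modifies the reference. Their guarantees require the convergence rate of ADMM and three Lipschitz constants. They suggest obtaining the latter by sampling or from the explicit solution. Sampling gives no certificate, and the explicit solution may be exponentially large. Indeed, Li, Liu and You [6] show that computing the Lipschitz constant of a parametric QP is NP-hard and APX-hard, already for a scalar parameter. Exact certification of active-set solvers likewise relies on partitioning the parameter space [7].

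In [1], every bound is tightened by the same number. Nothing in the purpose of tightening requires this. If the bounds are tightened by independent random amounts of the same order, the protection against optimizer error is retained. We prove that the exponential worst case then disappears, for every plant and cost, on the parameters that are feasible with a margin.

The closest earlier results come from smoothed analysis [8]. Kelner and Spielman [9] and Bach et al. [10] bound simplex paths under random right-hand sides, using a random auxiliary objective. Li and Singer [11] bound the one-parameter Lasso path under Gaussian perturbation of its matrix. A matrix perturbation would alter the prediction model in MPC, whereas a tightening is a design choice that can be applied to any given instance. Approximate explicit MPC [12] reduces the number of regions by giving up exact optimality. Here the solution is exact for a QP with the original cost and matrices. We are not aware of an earlier polynomial bound for multiparametric QPs of this generality.

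Our count of regions through their vertices follows an idea of Hanin and Rolnick [13] for neural networks with random biases. Their bound assumes control of the gradients, which can be arbitrarily large for a parametric QP. The main new step is to bound the area of the graph of the optimizer instead. The metric on this graph is the Hessian of a convex value function, so the classical gradient-image argument from Monge–Ampère theory [14] applies.

The contributions are (i) a polynomial bound on the expected number of critical regions for a fixed number of parameters and a positive feasibility margin, (ii) a lower bound with the same powers of the tightening and the margin, (iii) computation of the explicit solution and its Lipschitz constant in expected polynomial time in that setting, (iv) a high-probability bound on the rate of ADMM at a fixed parameter, and (v) a CG that preserves the required margin in nominal closed loop.

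Section 2 fixes notation, and Section 3 states the tracking problem and its randomized tightening. Sections 4 and 5 describe the CG and ADMM. The results are stated and proved in Section 6, except that the lower bound is proved in Appendix A. Section 7 gives an example that separates uniform from random tightening.

## 2 Notation

Norms are Euclidean or spectral, and $\|a\|_Q^2=a^TQa$. A vector of ones is $\vec 1$, and $(a,b)$ stacks $a$ and $b$. Vector inequalities are elementwise. For an index set $I$, the corresponding rows of $M$ form $M_I$. Projection onto a closed convex set $\mathcal Z$ is $\Pi_{\mathcal Z}$. A $k$-flat is a $k$-dimensional affine subspace, equipped with orthonormal coordinates and $k$-dimensional volume. The symbol $C_p$ denotes a constant that depends only on $p$ and may change between occurrences.

## 3 MPC Tracking Problem

The plant and its $n_c$ constraints are
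$$x_{t+1}=Ax_t+Bu_t,\qquad Cx_t+Du_t\le\bar b, \tag{1}$$
with $x_t\in\mathbb R^{n_x}$ and $[C\ D]\neq0$. Separate polyhedral constraints on $u_t$ and $x_{t+1}$, as in [1], are a special case. The equilibria are $(G_xv,G_uv)$, where $(G_x,G_u)$ has full column rank. References belong to a compact convex set $\mathcal V\subset\mathbb R^{n_v}$.

Let $\eta=(u_0,\dots,u_{N-1})$ be an input sequence and $x_k$ the states predicted from $x_0=x$. Write $\tilde x_k=x_k-G_xv$ and $\tilde u_k=u_k-G_uv$. The nominal problem is
$$\min_\eta\ J=\|\tilde x_N\|_P^2+\sum_{k=0}^{N-1}\big(\|\tilde x_k\|_Q^2+\|\tilde u_k\|_R^2\big)\quad\text{s.t.}\quad Cx_k+Du_k\le b_k,\quad 0\le k<N. \tag{2}$$
The bounds $b_k$ may depend on the stage. There are $m=Nn_c$ constraints and $p=n_x+n_v$ parameters.

**Assumption 1.** $(A,B)$ is stabilizable, $Q,R\succ0$, and $P$ is the stabilizing solution of the discrete algebraic Riccati equation, with gain $K=(R+B^TPB)^{-1}B^TPA$.

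Completing the square gives
$$J=\|\tilde x_0\|_P^2+\sum_{k=0}^{N-1}\|\tilde u_k+K\tilde x_k\|^2_{R+B^TPB}. \tag{3}$$
Define
$$\nu^2=\max_i\big(C_iQ^{-1}C_i^T+D_iR^{-1}D_i^T+\|C_iG_x+D_iG_u\|^2\big),$$
and change variables to
$$\theta=\nu\,(P^{1/2}\tilde x_0,\ v),\qquad y_k=\nu\,(R+B^TPB)^{1/2}(\tilde u_k+K\tilde x_k).$$
The map $(x,v,\eta)\mapsto(\theta,y)$ is a linear bijection, and $\|(\theta,y)\|^2=\nu^2(J+\|v\|^2)$. By the Cauchy–Schwarz inequality, $|C_ix_k+D_iu_k|\le\|(\theta,y)\|$. Every constraint row therefore has norm at most one in the new variables. The constant $\nu$ does not depend on $N$, even when $A$ is unstable.

### 3.1 Tightened Constraints

Subtracting a vector $\sigma\in\mathbb R^m$ from the stacked bounds $b$ yields
$$\mathcal P^\sigma(\theta):\qquad \min_y\ \tfrac12\|y\|^2\quad\text{s.t.}\quad L\theta+My\le b-\sigma, \tag{4}$$
where each row of $[L\ M]$ has norm at most one. Sections 6.1–6.3 apply to every problem of the form (4). Any parametric QP with a fixed positive definite Hessian, a fixed inequality constraint matrix, and linear cost and bounds affine in the parameter can be put in this form.

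The tightening in [1] is $\sigma=\Sigma\vec1$. By *random tightening* we mean that $\sigma_1,\dots,\sigma_m$ are independent and uniform on $[\Sigma,2\Sigma]$.

Fix a margin $\delta$ and a radius $r$ with $0<\Sigma\le\delta\le r$. The parameters of interest form the compact convex set
$$\Theta=\big\{\theta\ \big|\ \exists y:\ \|(\theta,y)\|\le r,\quad L\theta+My\le b-(2\Sigma+\delta)\vec1\big\}, \tag{5}$$
which does not depend on $\sigma$. In terms of (2), these are the states and references for which some input sequence has slack $2\Sigma+\delta$ and satisfies $J+\|v\|^2\le r^2/\nu^2$.

Let $\theta\in\Theta$ and $\sigma\le2\Sigma\vec1$, and let $\lambda$ be an optimal multiplier of (4). The optimal value is nonnegative and is at most the Lagrangian evaluated at the point $y$ of (5). Hence
$$\vec1^{\,T}\lambda\le r^2/(2\delta). \tag{6}$$
In particular, random tightening raises the optimal value of (4) on $\Theta$ by at most $\lambda^T\sigma\le\Sigma r^2/\delta$.

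### 3.2 Critical Regions

A *basis* is a set $I\subseteq\{1,\dots,m\}$, possibly empty, such that $M_I$ has full row rank. Set
$$\lambda^I(\theta)=(M_IM_I^T)^{-1}(L_I\theta-b_I+\sigma_I),\qquad y^I(\theta)=-M_I^T\lambda^I(\theta).$$
The *critical region* of $I$ is the polyhedron
$$\mathcal R_I=\big\{\theta\ \big|\ \lambda_i^I(\theta)\ge0\ \ (i\in I),\quad L_i\theta+M_iy^I(\theta)\le b_i-\sigma_i\ \ (i\notin I)\big\}. \tag{7}$$
It has one inequality for each row of (4). We call $I$ *optimal* at $\theta$ if $\theta\in\mathcal R_I$, in which case $y^I(\theta)$ is the unique minimizer. By the optimality conditions and Carathéodory's theorem, every feasible $\theta$ has an optimal basis. The quantity studied in this paper is
$$\mathcal N(\sigma)=\#\{I\mid \mathcal R_I\cap\Theta\ne\emptyset\}.$$

## 4 Computation Governor

A bound on $\mathcal N$ is useful for control only if the closed loop stays in $\Theta$. The CG below ensures this with $\delta=\Sigma$. It uses the reference update of [1], the implicit terminal set of Limon et al. [15], and bounds that shrink along the horizon as in Rubagotti et al. [16].

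For $\alpha>0$, let $\Omega(v)=\{x\mid\|x-G_xv\|_P^2\le\alpha\}$, and define
$$c=\frac{\lambda_{\min}(Q)}{\lambda_{\max}(P)},\qquad \bar\psi=\sqrt{(Nc+1)\alpha},\qquad \varepsilon=\frac{c\alpha}{6\bar\psi},$$
$$\beta_v^2=\lambda_{\max}\big(N G_x^TQG_x+NG_u^TRG_u+G_x^TPG_x\big).$$

**Assumption 2.** The bounds in (2) are $b_k=\bar b-3k\Sigma\vec1$, with $\Sigma\le\nu\varepsilon$. For all $v\in\mathcal V$ and $x\in\Omega(v)$,
$$Cx+D\big(G_uv-K(x-G_xv)\big)\le\bar b-3N\Sigma\vec1.$$

If all equilibria with $v\in\mathcal V$ satisfy (1) strictly, this assumption is met by choosing first $\alpha$ and then $\Sigma$ small enough. It is used only in Section 6.4.

**Algorithm 1** (time $t$, desired reference $v_t\in\mathcal V$, initial reference $\hat v_0\in\mathcal V$).

1. If $t\ge1$, set $\hat v_t=\hat v_{t-1}+\kappa_t(v_t-\hat v_{t-1})$, where $\kappa_t$ is the largest number in $[0,1]$ with $\beta_v\|\hat v_t-\hat v_{t-1}\|\le2\varepsilon$.
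2. If $x_t\in\Omega(\hat v_t)$, apply $u_t=G_u\hat v_t-K(x_t-G_x\hat v_t)$.
3. Otherwise, take $\sigma_t\in[\Sigma,2\Sigma]^m$ and let $\theta_t$ correspond to $(x_t,\hat v_t)$. Find $\hat y$ within distance $\Sigma$ of the minimizer of $\mathcal P^{\sigma_t}(\theta_t)$, and apply the first input that it encodes.

Step 3 may use a stored explicit solution, with one $\sigma$ drawn offline. It may also use an iterative optimizer, with a new $\sigma_t$ at every time.

## 5 ADMM Algorithm

For fixed $\theta$ and $\sigma$, write the constraints of (4) as $Sy\in\mathcal Z$. Here $\mathcal Z$ is a possibly unbounded box whose finite bounds are the $m$ rows of (4). Thus each $M_i$ is a row of $S$ up to sign, and $S$ may have additional unconstrained rows. Up to a translation and a scaling of the cost, the splitting in [1] is of this form, with $Sy$ stacking the inputs and the constrained outputs.

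With step size $\rho>0$, ADMM is
$$y_{j+1}=\arg\min_y\ \tfrac12\|y\|^2+\tfrac\rho2\|Sy-z_j+\mu_j/\rho\|^2,$$
$$z_{j+1}=\Pi_{\mathcal Z}(Sy_{j+1}+\mu_j/\rho),\qquad \mu_{j+1}=\mu_j+\rho(Sy_{j+1}-z_{j+1}).$$
Put $w_j=z_j+\mu_j/\rho$. For $j\ge1$ we have $z_j=\Pi_{\mathcal Z}(w_j)$ and
$$w_{j+1}=w_j+Sy_{j+1}-z_j=:\mathcal T(w_j).$$
The map $\mathcal T$ is a Douglas–Rachford operator and is firmly nonexpansive [17]. Equivalently, $\mathcal F(w)=w-\mathcal T(w)$ satisfies
$$(\mathcal F(w)-\mathcal F(w'))^T(w-w')\ge\|\mathcal F(w)-\mathcal F(w')\|^2. \tag{8}$$
An optimal pair $(y^*,\mu^*)$ gives the fixed point $w^*=Sy^*+\mu^*/\rho$.

## 6 Complexity, Recursive Feasibility and Stability

### 6.1 Number of Critical Regions

Define
$$\omega_0=1,\qquad \omega_1=\sqrt{1+\ln(r/\delta)},\qquad \omega_k=(r/\delta)^{(k-1)/2}\quad(k\ge2).$$
This sequence is nondecreasing. Let $U$ and $U'$ be the closed neighborhoods of $\Theta$ of radii $\delta$ and $\delta/2$. We will also use *reduced problems*, obtained from (4) by deleting some rows, possibly none.

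**Lemma 1.** *Fix $\theta$ and a reduced problem. For almost every $\sigma$, at most one basis is optimal at $\theta$.*

*Proof.* Suppose that distinct bases $I$ and $I'$ are optimal, and without loss of generality take $i\in I'\setminus I$. Then $y^I(\theta)=y^{I'}(\theta)$, so $\sigma_i=b_i-L_i\theta-M_iy^I(\theta)$. The right-hand side is an affine function of $\sigma_I$. Hence $\sigma$ lies in one of finitely many hyperplanes. ∎

The next lemma is deterministic. It shows that the graph of the optimizer has bounded area, however large its Lipschitz constant may be.

**Lemma 2.** *Fix $\sigma\le2\Sigma\vec1$ and a reduced problem with minimizer $y(\theta)$, and put $\zeta(\theta)=(\theta,y(\theta))$. For every $k$-flat $F\subseteq\mathbb R^p$ with $k\ge1$,*
$$\int_{F\cap U'}\sqrt{\det(\partial\zeta^T\partial\zeta)}\ \le\ C_p\,r^k\omega_k, \tag{9}$$
*where $\partial\zeta$ is the Jacobian along $F$.*

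*Proof.* Let $\theta\in U$ be within distance $\delta$ of $\theta^\circ\in\Theta$, and let $y^\circ$ be the point supplied by (5) for $\theta^\circ$. The rows of $L$ have norm at most one, so $y^\circ$ is feasible at $\theta$. Thus $\|y(\theta)\|\le r$ and $\|\theta\|\le2r$ on $U$. The function
$$f(\theta)=\tfrac12\|\zeta(\theta)\|^2$$
is the sum of $\frac12\|\theta\|^2$ and the convex optimal value. It is therefore strictly convex on $U$, with values in $[0,\frac52r^2]$.

All derivatives below are taken along $F$. Outside a null subset of $F\cap U$, the map $\zeta$ agrees locally with one of finitely many affine maps. At such points
$$\nabla^2f=\partial\zeta^T\partial\zeta. \tag{10}$$

We need two consequences of convexity. First, the ball of radius $\delta/2$ about any point of $U'$ lies in $U$, so $\|\nabla f\|\le5r^2/\delta$ on $F\cap U'$. Second, $f$ has total variation at most $5r^2$ on every segment in $U$. The set $F\cap U$ lies in a $k$-cube of side $4r$. Integrating each partial derivative along its own coordinate lines gives
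$$\int_{F\cap U'}\big(r+\|\nabla f\|\big)\le r(4r)^k+5kr^2(4r)^{k-1}\le C_pr^{k+1}. \tag{11}$$

By strict convexity, $\nabla f$ is injective. Substituting $g=\nabla f$ on each affine piece gives
$$\int_{F\cap U'}\frac{\det\nabla^2f}{r+\|\nabla f\|}\le\int_{\{g\in\mathbb R^k:\ \|g\|\le5r^2/\delta\}}\frac{dg}{r+\|g\|}\le C_pr^{k-1}\omega_k^2. \tag{12}$$
For $k=1$, the middle integral equals $2\ln(1+5r/\delta)$. For $k\ge2$, polar coordinates bound it by $C_p(r^2/\delta)^{k-1}$. The Cauchy–Schwarz inequality and (10)–(12) yield (9). ∎

**Theorem 1.** *For every problem (4) and all $0<\Sigma\le\delta\le r$, random tightening gives*
$$\mathbb E\,\mathcal N(\sigma)\le C_p\Big(\frac{mr}{\Sigma}\Big)^p\times\begin{cases}\sqrt{1+\ln(r/\delta)},&p=1,\\[2pt] (r/\delta)^{(p-1)/2},&p\ge2.\end{cases} \tag{13}$$

*Proof.* We assign each region to a vertex, and bound the expected number of vertices by the area (9).

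*Step 1: a grid.* Tile $\mathbb R^p$ by closed cubes of side $\delta/(2\sqrt p)$. A cube that meets $\Theta$ is contained in $U'$. A *grid $k$-flat* is obtained by fixing $p-k$ coordinates at grid values. Since $U'$ lies in the ball of radius $2r$, at most $C_p(r/\delta)^{p-k}$ grid $k$-flats meet $U'$.

*Step 2: events.* Let $F$ be such a flat, $E$ a set of $k$ rows, and $I'$ a basis disjoint from $E$. Let $X_{I'}$ be the set of $\theta\in F\cap U'$ at which $I'$ is optimal for the problem with the rows $E$ deleted. Define the affine map
$$g_{I'}:F\to\mathbb R^k,\qquad g_{I'}(\theta)=b_E-L_E\theta-M_Ey^{I'}(\theta).$$
Neither $X_{I'}$ nor $g_{I'}$ depends on $\sigma_E$. Say that the triple $(F,E,I')$ *occurs* if $\sigma_E\in g_{I'}(X_{I'})$. For $k=0$, this means that $I'$ is optimal at the grid point $F$.

*Step 3: every region produces an event.* Suppose that $\mathcal R_I$ meets $\Theta$, and choose a cube containing a common point. The intersection of $\mathcal R_I$ with this cube is a nonempty polytope. Let $\theta$ be one of its vertices.

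At $\theta$, there are $p$ tight inequalities with linearly independent gradients. Suppose that $p-k$ of them belong to the cube. They define a grid $k$-flat $F$ through $\theta$. The other $k$ belong to (7) and are indexed by a set $E$ of rows.

Every row of $E$ is tight at $y^I(\theta)$, and every row of $E\cap I$ has zero multiplier. Put $I'=I\setminus E$. Then $y^{I'}(\theta)=y^I(\theta)$, with the same multipliers on $I'$. Hence $\theta\in X_{I'}$ and $g_{I'}(\theta)=\sigma_E$, so $(F,E,I')$ occurs.

The basis $I$ is determined by this triple and the subset $I\cap E$. Consequently,
$$\mathcal N(\sigma)\le2^p\cdot\#\{\text{triples that occur}\}. \tag{14}$$

*Step 4: probabilities.* Fix $F$ and $E$ with $k\ge1$, and condition on the entries of $\sigma$ outside $E$. Let $\zeta$ be the map of Lemma 2 for the problem without the rows $E$. The density of $\sigma_E$ is at most $\Sigma^{-k}$. The conditional probability that $(F,E,I')$ occurs is therefore at most
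$$\Sigma^{-k}\,|\det\partial g_{I'}|\ \mathrm{vol}_k(X_{I'}).$$
Almost everywhere on $X_{I'}$ we have $\partial g_{I'}=-[L_E\ M_E]\,\partial\zeta$. The rows of $[L_E\ M_E]$ have norm at most one. The Cauchy–Binet formula, with the Cauchy–Schwarz and Hadamard inequalities, then gives
$$|\det\partial g_{I'}|\le\sqrt{\det(\partial\zeta^T\partial\zeta)}.$$
By Lemma 1 and Fubini's theorem, the sets $X_{I'}$ for distinct $I'$ almost surely overlap only in null subsets of $F$. Summing over $I'$, applying Lemma 2 and removing the conditioning gives
$$\sum_{I'}\mathbb P\big[(F,E,I')\text{ occurs}\big]\le C_p(r/\Sigma)^k\omega_k. \tag{15}$$
For $k=0$, the same inequality follows directly from Lemma 1.

*Step 5: summation.* There are at most $m^k$ choices of $E$. By Step 1, (14) and (15),
$$\mathbb E\,\mathcal N(\sigma)\le C_p\sum_{k=0}^p\Big(\frac r\delta\Big)^{p-k}\Big(\frac{mr}\Sigma\Big)^k\omega_k.$$
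Since $r/\delta\le mr/\Sigma$ and $\omega_k\le\omega_p$, this proves (13). ∎

**Remark 1.** For (2), with a cost level $\bar J$, one may take $r^2=\nu^2(\bar J+\max_{v\in\mathcal V}\|v\|^2)$. For fixed $n_x+n_v$, the bound is polynomial in $N$, $n_c$ and $r/\Sigma$. The number of inputs, the eigenvalues of $A$ and the angles between constraints do not otherwise enter it.

The next theorem shows that no choice of tightening, random or not, achieves smaller powers of $\Sigma$ and $\delta$ over the class (4).

**Theorem 2.** *Let $p\ge1$ and $0<\Sigma\le\delta\le1/64$, and put $\ell=\log_2(1/\Sigma)$. There are a problem (4) with $m\le C_p\ell$ and a radius $1\le r\le C_p\ell^{3/2}$ such that, for every $\sigma\in[0,2\Sigma]^m$, at least*
$$(16\Sigma)^{-p}\,(4\delta)^{-(p-1)/2}$$
*full-dimensional critical regions meet $\Theta$.*

*Proof.* See Appendix A. ∎

These problems are general parametric QPs. A separation for a time-invariant plant is given in Section 7.

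### 6.2 Offline Computation

For computation, we draw each $\sigma_i$ independently and uniformly from the midpoints of $m4^m$ equal subintervals of $[\Sigma,2\Sigma]$. Each draw is specified by $O(m)$ bits.

**Corollary 1.** *Fix $p$, let $L,M,b,\Sigma,\delta,r^2$ be rational, and draw $\sigma$ as above. All bases with $\mathcal R_I\cap\Theta\ne\emptyset$ can be listed in expected time polynomial in the input length and $r/\Sigma$. The largest value of*
$$\|M_I^T(M_IM_I^T)^{-1}L_I\| \tag{16}$$
*on this list is a Lipschitz constant of the minimizer on $\Theta$. If $\Theta$ has an interior point, it is the smallest such constant with probability at least $1-2^{1-m}$.*

*Proof.* *Discretization.* The inequalities (7) are jointly affine in $(\theta,\sigma)$. Hence
$$\mathcal K_I=\{(\theta,\sigma)\in\Theta\times\mathbb R^m\mid\theta\in\mathcal R_I\}$$
is convex, and so is its projection $\mathcal S_I$ onto $\sigma$. Discretizing one coordinate changes the probability of a convex set by at most $1/(m4^m)$, because its sections are intervals. Discretizing all coordinates changes it by at most $4^{-m}$. There are at most $2^m$ bases, so (13) remains true after adding one.

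*Connectivity.* Call two bases adjacent if their symmetric difference has at most two elements. We claim that the bases to be listed form a connected graph. The finitely many closed sets $\mathcal R_I\cap\Theta$ cover the connected set $\Theta$. It therefore suffices to connect two bases that are optimal at the same $\theta\in\Theta$.

Let $y^*$ be the minimizer there and $T$ the set of tight rows. The optimal bases are the independent subsets of $T$ that support a solution of
$$M_T^T\lambda=-y^*,\qquad\lambda\ge0.$$
By adding rows of $T$ one at a time, each can be extended to a feasible simplex basis of this system. Let $I$ and $I'$ be two such simplex bases. Starting at $I$, minimize $\sum_{i\notin I'}\lambda_i$ by the simplex method with Bland's rule. This reaches a basis with the same basic solution as $I'$. The bases containing the support of that solution are connected by single exchanges. This proves the claim.

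*Search.* Find a point of $\Theta$ and an optimal basis there, and explore the graph. Whether $\mathcal R_I$ meets $\Theta$ is decided by one convex QP: minimize $\|(\theta,y)\|^2$ subject to the linear inequalities in (5) and (7), and compare the value with $r^2$. At most $(m+1)^2\mathcal N$ tests are needed. Rational convex QPs can be solved exactly in polynomial time [18], so the time bound follows from (13).

*Lipschitz constant.* The minimizer is continuous and piecewise affine on the convex set $\Theta$, and (16) is the norm of its Jacobian on $\mathcal R_I$. This proves that the maximum is a Lipschitz constant.

Suppose that $\Theta$ has an interior point. For each $\theta$, the map from $\sigma$ to the $m$ multipliers and slacks in (7) is an affine bijection, so $\mathcal K_I$ has an interior point too. The interior of $\mathcal S_I$ is then the projection of the interior of $\mathcal K_I$. A listed region thus meets $\Theta$ in a full-dimensional set unless $\sigma$ lies on the boundary of $\mathcal S_I$. Applying the discretization bound to the interior and closure of $\mathcal S_I$ shows that this has probability at most $2\cdot4^{-m}$. A union bound over bases completes the proof. ∎

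Graph traversal is a standard way to enumerate regions [19]. What Theorem 1 adds is a polynomial bound on the size of the graph. For (2), the tests can be run in the original variables, which avoids matrix square roots.

**Remark 2.** A time-varying uniform tightening $\Sigma_t\vec1$, as in [1], can be added to $\sigma$ by treating $\Sigma_t$ as one more parameter and rescaling. Corollary 1 then also gives a Lipschitz constant with respect to $\Sigma_t$. There is no conflict with the hardness result [6], since the constants belong to the randomly tightened problem on $\Theta$. That is the problem the controller solves.

### 6.3 Convergence Rate of ADMM

Known linear rates for ADMM on QPs with general inequality constraints involve the conditioning of the active rows and the distance from degeneracy [20]. Random tightening bounds both, with exponents that do not depend on $p$.

**Theorem 3.** *Fix $\theta\in\Theta$, $\rho>0$ and $q\in(0,1)$, and define*
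$$\beta^2=\frac{mr^2}{q\Sigma\delta},\qquad h=\frac{q\Sigma}{4m}\min\{1,1/\rho\},\qquad \chi=1+\frac{(\beta+\rho\|S\|)^2}{\rho}.$$
*Under random tightening, the following hold with probability at least $1-q$.*

*(a) In a neighborhood of $\theta$, the minimizer and multiplier of (4) are unique and affine in the parameter, with Lipschitz constants $\sqrt m\,\beta$ and $\sqrt m\,\beta^2$.*

*(b) For every $d\ge h$ and every $w$ with $\|w-w^*\|\le d$,*
$$\|\mathcal T(w)-w^*\|\le\gamma\|w-w^*\|,\qquad \gamma=\Big(1-\frac{h^2}{\chi^4d^2}\Big)^{1/2}.$$

*Proof.* *Distance from degeneracy.* Let $y^{(i)}$ be the minimizer without row $i$, and put
$$g_i=b_i-\sigma_i-L_i\theta-M_iy^{(i)},\qquad h_0=\frac{q\Sigma}{4m}.$$
Since $y^{(i)}$ does not depend on $\sigma_i$, we have $\mathbb P[|g_i|<h_0]\le2h_0/\Sigma$. With probability at least $1-q/2$, therefore, $|g_i|\ge h_0$ for all $i$.

If $g_i\ge h_0$, then $y^*=y^{(i)}$ and row $i$ has slack at least $h_0$. Suppose instead that $g_i\le-h_0$. The points $y^{(i)}$ and $y^*$ are the projections of $0$ and $-\lambda_iM_i^T$ onto the polyhedron defined by the other rows. Hence
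$$h_0\le M_i(y^{(i)}-y^*)\le\|y^{(i)}-y^*\|\le\lambda_i.$$

*Conditioning.* By Lemma 1, the optimal basis $I$ is almost surely unique, and it is then locally constant in $\sigma$. The optimal value is convex and piecewise quadratic in $\sigma_i$. By (6), its slope $\lambda_i$ lies in $[0,r^2/(2\delta)]$. Its second derivative is $[(M_IM_I^T)^{-1}]_{ii}$ if $i\in I$, and zero otherwise. Integrating over $\sigma_i$ and summing over $i$ gives
$$\mathbb E\operatorname{tr}(M_IM_I^T)^{-1}\le\frac{mr^2}{2\Sigma\delta}.$$
By Markov's inequality, $\|(M_IM_I^T)^{-1}\|\le\beta^2$ with probability at least $1-q/2$.

On the intersection of these two events, $I$ is the set of tight rows and all inequalities in (7) are strict. Since $\|L_I\|\le\sqrt m$, this proves (a).

*A local error bound.* Identify $I$ with the corresponding rows of $S$, and let $\|w-w^*\|\le h$. Then $\Pi_{\mathcal Z}$ clips the coordinates in $I$ to their active bounds and leaves the others unchanged. Let $\Delta$ denote differences from the optimal values, and put
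$$e=\mathcal T(w)-w=S\Delta y-\Delta z.$$
We have $\Delta z_I=0$, while $\Delta z=\Delta w$ outside $I$. With the optimality condition of the $y$-update, this gives
$$S_I\Delta y=e_I,\qquad \Delta y=-\rho S^Te-\rho S_I^T\Delta w_I.$$
By the first equation, the component of $\Delta y$ in the row space of $S_I$ has norm at most $\beta\|e\|$. By the second, its orthogonal component has norm at most $\rho\|S\|\|e\|$. Projecting the second equation onto the row space gives
$$\|\Delta w_I\|\le\beta\big(\beta/\rho+\|S\|\big)\|e\|.$$
Outside $I$ we have $\Delta w=S\Delta y-e$. Adding the resulting bounds yields
$$\|w-w^*\|\le\chi\|\mathcal F(w)\|\qquad\text{whenever }\|w-w^*\|\le h. \tag{17}$$

*Extension to radius $d$.* If $\|w-w^*\|>h$, let $a$ be the unit vector from $w^*$ towards $w$, and set $w'=w^*+ha$. Applying (8) twice and then (17) gives
$$\|\mathcal F(w)\|\ge a^T\mathcal F(w)\ge a^T\mathcal F(w')\ge\|\mathcal F(w')\|^2/h\ge h/\chi^2.$$
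Thus $\|\mathcal F(w)\|\ge h\|w-w^*\|/(\chi^2d)$ throughout the ball of radius $d$. Finally, (8) implies
$$\|\mathcal T(w)-w^*\|^2\le\|w-w^*\|^2-\|\mathcal F(w)\|^2,$$
which proves (b). ∎

Theorem 3 concerns a parameter chosen independently of $\sigma$. It does not claim that one draw gives these constants at all parameters simultaneously.

### 6.4 Recursive Feasibility and Reference Convergence

Let $\psi(x,v)$ be the least value of $\sqrt J$ in (2) when each $b_k$ is replaced by $b_k-3\Sigma\vec1$, with $\psi=\infty$ if that problem is infeasible. Define
$$\Gamma=\{(x,v)\mid v\in\mathcal V,\ \psi(x,v)\le\bar\psi-\varepsilon\}.$$
Take $\delta=\Sigma$ and $r^2=\nu^2(\bar\psi^2+\max_{v\in\mathcal V}\|v\|^2)$. Every $(x,v)\in\Gamma$ then corresponds to a parameter in $\Theta$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $(x_0,\hat v_0)\in\Gamma$. For all $v_t\in\mathcal V$ and $\sigma_t\in[\Sigma,2\Sigma]^m$, the plant under Algorithm 1 satisfies the constraints (1), and $(x_t,\hat v_t)\in\Gamma$ for all $t$.*

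*If $v_t=v$ for all $t>t_0$, then $\hat v_t$ reaches $v$ within $\lceil\beta_v\|v-\hat v_{t_0}\|/(2\varepsilon)\rceil$ steps after $t_0$. The state enters $\Omega(v)$ within $\bar\psi/(2\varepsilon)$ further steps. The set $\Omega(v)$ is invariant, and on it $G_xv$ is exponentially stable.*

*Proof.* Under the feedback in Step 2, $\|\tilde x\|_P^2$ is multiplied by at most $1-c$ at each step. The set $\Omega(v)$ is therefore invariant. By Assumption 2, this feedback satisfies every bound $b_k-3\Sigma\vec1$ there.

Suppose that $(x_t,\hat v_t)\in\Gamma$. We show that (1) holds at time $t$ and that
$$\psi(x_{t+1},\hat v_t)\le\bar\psi-3\varepsilon. \tag{18}$$

If $x_t\in\Omega(\hat v_t)$, the constraints hold by Assumption 2. Moreover, $\psi(x_{t+1},\hat v_t)^2\le(1-c)\alpha\le\bar\psi^2-c\alpha$, which implies (18).

Otherwise, consider the input sequence encoded by $\hat y$, and let $\hat J$ be its cost. The rows of $M$ have norm at most one and $\sigma_t\ge\Sigma\vec1$, so this sequence satisfies the bounds $b_k$. In particular, (1) holds. The sequence defining $\psi$ is feasible for (4), so (3) gives
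$$\sqrt{\hat J}\le\psi(x_t,\hat v_t)+\Sigma/\nu\le\psi(x_t,\hat v_t)+\varepsilon\le\bar\psi.$$

A state outside $\Omega(\hat v_t)$ has stage cost greater than $c\alpha$ and terminal cost greater than $\alpha$. Since $\hat J\le(Nc+1)\alpha$, some predicted state with index in $\{1,\dots,N\}$ lies in $\Omega(\hat v_t)$. Drop the first input, and use the feedback of Step 2 from that state onward. The new sequence satisfies the bounds $b_k-3\Sigma\vec1$. By (3), applied to the replaced tail, its cost is at most $\hat J-c\alpha$. Thus
$$\psi(x_{t+1},\hat v_t)\le\sqrt{\hat J}-\frac{c\alpha}{2\bar\psi}\le\psi(x_t,\hat v_t)-2\varepsilon, \tag{19}$$
and (18) follows again.

The constraints on $\eta$ do not involve $v$. For fixed $x$ and $\eta$, the triangle inequality shows that $\sqrt J$ is $\beta_v$-Lipschitz in $v$. The reference update therefore increases $\psi$ by at most $2\varepsilon$, and it stays in $\mathcal V$ by convexity. Together with (18), this proves invariance of $\Gamma$.

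For a constant desired reference, $\hat v_t$ advances by $2\varepsilon/\beta_v$ at each step until it reaches $v$. From then on, (19) holds until the state enters $\Omega(v)$. This gives both time bounds. ∎

With one $\sigma$ drawn offline, the list in Corollary 1 thus covers every state and reference that the closed loop visits. With a fresh $\sigma_t$ drawn after $\theta_t$ is determined, Theorem 3 applies at each time separately.

## 7 Example

We give a fixed plant for which uniform tightening leaves exponentially many regions. In this section the state is written $(a,z,c)$, the input is $(u,w)$, and $v=0$, so that $p=3$. The dynamics are
$$a_{k+1}=u_k,\qquad z_{k+1}=z_k/4,\qquad c_{k+1}=c_k+w_k.$$
The stage cost is $(a+4z)^2+z^2+c^2+u^2+w^2$, and the three constraints at each stage are
$$\pm a-z/2-u-w\le1,\qquad -w\le1. \tag{20}$$
The plant is stabilizable. Since $a$ does not affect later states and $c$ is decoupled, the Riccati terminal cost has the form $(a+4z)^2+P_zz^2+P_cc^2$ with $P_c\ge1$.

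**Proposition 1.** *Let $0<\Sigma\le\delta=1/4$. For this plant there is a radius $r=O(N^{3/2})$ such that $\mathcal N(\Sigma\vec1)\ge2^N$, whereas random tightening gives $\mathbb E\,\mathcal N(\sigma)=O(N^9/\Sigma^3)$.*

*Proof.* Take $z_0=1$, $c_0=N+3$ and $w_k=-(1-\Sigma)$. Under uniform tightening, the last row of (20) is tight, and the first two become $\pm a_k-z_k/2\le a_{k+1}$. The tightening has cancelled.

For any signs $s_0,\dots,s_{N-1}$, define
$$a_N=0,\qquad a_k=s_k(a_{k+1}+z_k/2),\qquad u_k=a_{k+1}.$$
Backward induction gives $z_k/3\le s_ka_k\le2z_k/3$ for $k<N$. At stage $k$, the row with sign $s_k$ is therefore tight and the opposite row is slack. The $2N$ tight rows are linearly independent in the inputs.

Let $\mu_k$ and $\mu_k'$ be the multipliers of the tight signed row and of the last row. Stationarity in $u_k$ reads
$$\mu_k=4a_{k+1}+2z_k+s_{k+1}\mu_{k+1},$$
where the last term is absent for $k=N-1$. The sum of the first two terms lies in $[4z_k/3,\,8z_k/3]$. Backward induction gives $z_k/3\le\mu_k\le11z_k/3$. Since every $c_j\ge3$, stationarity in $w_k$ gives
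$$\mu'_k\ge2w_k+2P_cc_N-\mu_k\ge-2+6-11/3>0.$$
Each of the $2^N$ sign sequences thus yields a different full-dimensional critical region.

From each of these initial states, the zero input sequence has slack at least $5/6>2\Sigma+\delta$ and cost $O(N^3)$. All of them therefore lie in $\Theta$ for some $r=O(N^{3/2})$. The second assertion is (13) with $p=3$ and $m=3N$. ∎

## 8 Conclusion

Constraint tightening is usually regarded as the price of inexact optimization. When it is drawn at random, it also limits the complexity of the problem being solved. For a fixed number of parameters and a positive feasibility margin, the explicit solution has polynomial expected size, and its Lipschitz constant can be certified in expected polynomial time. At each fixed parameter with that margin, ADMM has a polynomially bounded linear rate with high probability. A computation governor maintains the margin in nominal closed loop.

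Theorem 2 shows that the powers of $\Sigma$ and $\delta$, and hence the exponential dependence on $p$, cannot be improved for general parametric QPs. We do not know whether the power of $m$ in Theorem 1 is optimal, and the exponents in Theorem 3 are not claimed to be sharp.

## Appendix A: Proof of Theorem 2

The construction uses repeated folding, as in Klee–Minty-type examples [3]. We first build an unnormalized program and then bring it to the form (4).

**Chains.** A *chain of length $n$* on variables $t_0,\dots,t_n$ consists of the $2n$ rows
$$\pm t_{k-1}-t_k\le2^{-k},\qquad k=1,\dots,n.$$
Suppose that each row is tightened by an amount in $[0,2\Sigma]$ and that $2^{-n}\ge8\Sigma$. Choose signs $s_1,\dots,s_n$ and an end value with $|t_n|\le2^{-n-1}$. Define
$$t_{k-1}=s_k\,(t_k+2^{-k}-\sigma_k),$$
where $\sigma_k$ is the tightening of the row with sign $s_k$. Backward induction gives
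$$|t_k|\le2^{-k}-2^{-n-1},\qquad t_k+2^{-k}\ge4\Sigma.$$
At every level, the row with sign $s_k$ is tight and the opposite row is strictly slack. Every sign sequence can therefore be realized with any such end value, and with $|t_k|\le2^{-k}$.

**The program.** Let
$$n=\lfloor\log_4(1/\delta)\rfloor,\qquad n'=\lfloor\log_2(1/(8\Sigma))\rfloor.$$
Then $2^{-n'}\ge8\Sigma$ and $2^{-n}\ge\sqrt\delta\ge8\Sigma$.

For each $j<p$, impose a chain of length $n$ on $z_{j,0},\dots,z_{j,n}$, where $z_{j,0}=\theta_j$. For each $j\le p$, impose a chain of length $n'$ on $t_{j,0},\dots,t_{j,n'}$. Link the chains by the rows
$$z_{j,n}-2^{-n-2}t_{j,0}\le0\qquad(j<p), \tag{A1}$$
$$\sum_{j<p}\sum_{k=1}^n2^{-k}z_{j,k}-\theta_p-4^{-n}t_{p,0}\le0. \tag{A2}$$
The decision variables are the $z_{j,k}$ with $k\ge1$ and all the $t_{j,k}$. The cost is
$$\tfrac12\sum z_{j,k}^2+\tfrac12\sum(t_{j,k}+W_{j,k})^2,$$
with
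$$W_{j,k}=2^{1-k}(n'-k+1)\ \ (k\ge1),\qquad W_{j,0}=2n'+2\ \ (j<p),\qquad W_{p,0}=18n'+15.$$
There are at most $C_p\ell$ rows and variables.

**Realizing all signs.** Fix $\sigma\in[0,2\Sigma]^m$ and a sign sequence for every chain. Construct the $t$-chains backward from end value zero, so that $|t_{j,0}|\le1$. Choose $z_{j,n}$ to make the tightened row (A1) tight. Then
$$|z_{j,n}|\le2^{-n-2}+2\Sigma\le2^{-n-1},$$
so the $z$-chains can also be constructed backward. This determines $\theta_1,\dots,\theta_{p-1}$. Finally, choose $\theta_p$ to make the tightened row (A2) tight.

Order the decision variables with the $z$-chains first and the $t$-chains second, each by increasing $k$. Every row is then a lower bound on one variable in terms of $\theta$ and earlier variables. Exactly one row is tight for each variable. The tight rows form a triangular matrix with nonzero diagonal, and hence a basis.

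**Optimality.** We solve the stationarity equations backward and check that every multiplier is positive. In a $t$-chain, with $\mu_{n'+1}=0$,
$$\mu_k=t_{j,k}+W_{j,k}\pm\mu_{k+1}.$$
We have
$$2^{-k}\big(2(n'-k)+1\big)\le t_{j,k}+W_{j,k}\le2^{-k}\big(2(n'-k)+3\big).$$
Backward induction gives $2^{-k}\le\mu_k\le2^{2-k}(n'-k+1)$, and in particular $\mu_1\le2n'$.

Put $\tau_j=t_{j,0}+W_{j,0}\pm\mu_1$, with the sign of the first tight row of that chain. Then
$$1\le\tau_j\le4n'+3\quad(j<p),\qquad \tau_p\ge16n'+14.$$
Stationarity in $t_{j,0}$ shows that the multipliers of (A1) and (A2) are $2^{n+2}\tau_j$ and $4^n\tau_p$. Both are positive.

In the $j$th $z$-chain, the multipliers satisfy
$$\pi_k=z_{j,k}+2^{-k}4^n\tau_p\pm\pi_{k+1},\qquad \pi_{n+1}=2^{n+2}\tau_j.$$
Unrolling this recursion and using $\sum_{k\ge1}|z_{j,k}|\le1$ gives
$$\pi_k\ge4^n\tau_p\Big(2^{-k}-\sum_{i=k+1}^n2^{-i}\Big)-1-2^{n+2}\tau_j=2^n(\tau_p-4\tau_j)-1>0.$$

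The constructed point is therefore optimal, and all inequalities in (7) are strict. Different sign choices give different full-dimensional critical regions. Their number is
$$2^{n'p+n(p-1)}\ge(16\Sigma)^{-p}(4\delta)^{-(p-1)/2}.$$

**Margin and normalization.** In the constructed point, each variable takes the smallest value permitted by $\theta$ and the earlier variables. Keep $\theta$ fixed and apply the same rule with every row tightened by $3\delta\ge2\Sigma+\delta$.

Each tightening changes by at most $3\delta$, so each $z_{j,k}$ changes by at most $3\delta n$. Since $2^n\le4^n\le1/\delta$, rows (A1) and (A2) show that each $t_{j,0}$ changes by at most $C_pn$. Each remaining $t_{j,k}$ changes by at most $C_pn+3\delta n'$. We obtain a point with the slack required in (5) and with all coordinates bounded by $C_p\ell$.

Translate the $t$-variables by $W$, so that the cost becomes $\frac12\|y\|^2$. Every row has norm at most $\sqrt{p+1}$. Rescaling all variables and parameters by this factor gives the form (4), without changing $\sigma$ or the optimal bases. The points just constructed have at most $C_p\ell$ coordinates, each of size at most $C_p\ell$. All the selected parameters therefore belong to $\Theta$ for some $1\le r\le C_p\ell^{3/2}$ that does not depend on $\sigma$. ∎
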